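# Choosing Covariates to Identify Optimal Sequential Decisions

Claude

*Autonomous unpublished manuscript*

## Abstract

Dawid & Didelez (2008) showed that their graphical check for identifying a strategy with $N$ decisions reduces, for optimal strategies, to a condition on a single graph, called simple stability. We ask whether this simplification extends to choosing the cheapest covariates that make the condition hold. For one decision that is a minimum cut problem. We assume that every candidate covariate is an ancestor of the outcome or of a routinely recorded covariate, by a path that avoids the actions. We show that the worst-case ratio of the least cost to the largest fractional packing of confounding paths is $\Theta(2^{\log^* N})$, where $\log^*$ is the iterated logarithm. For each fixed $N$, a design within a factor $(\log^* N)^{1+o(1)}$ of the cheapest can be found in randomised polynomial time. Under the unique games conjecture, a factor $(1-\varepsilon)\log^* N$ is NP-hard for large $N$. No better identification criterion removes these lower bounds, since they hold on diagrams where simple stability is necessary for identifying an optimal strategy.

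## 1 INTRODUCTION

Suppose that a registry follows patients with diabetes over a series of visits, at each of which a doctor revises the treatment. We hope to learn the best rule for making these revisions. Some measurements are taken routinely. Others, such as assays of stored blood or interviews about diet, can be added at a price. If too few are added, the decisions remain confounded and the best rule cannot be learned from any number of patients. Which measurements should be bought?

For a given choice of measurements, Dawid & Didelez (2008) provide a test. In general it involves one graph for each decision. Their main theorem says that, when the strategy may use the whole recorded history, it is enough to check *simple stability* on one graph. They also give an example in which recording one more variable restores simple stability.

With one decision, the cheapest such repair is a minimum cut. It can be found efficiently, and its cost equals the value of a largest packing of confounding paths. One might hope that the reduction to a single graph carries these facts over to $N$ decisions, at least up to a constant factor. We show that it does not, and we determine by how much it fails.

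Write $\log^* N$ for the number of applications of $\log_2$ needed to bring $N$ down to at most 1. Suppose that every candidate is prognostic, in the sense of Assumption P below. Then the packing bound can be too small by a factor of order $2^{\log^*N}$, and by no more. For fixed $N$, the best approximation factor attainable in polynomial time is $(\log^*N)^{1+o(1)}$. The lower half of this second statement relies on the unique games conjecture (Khot, 2002).

Simple stability is in general only sufficient for identification, so a lower bound for it might reflect a weakness of the criterion. Ours do not. On the diagrams we construct, failure of simple stability prevents us from finding even a nearly optimal strategy. Yet every unconditional strategy on them is identified without buying anything.

Section 2 gives the notation. Section 3 turns simple stability into a labelling problem, and section 4 realises every such problem by a diagram on which simple stability is necessary. The bounds are stated in section 5. Earlier work and limitations are considered in sections 6 and 7.

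## 2 GENERAL SET–UP

Write $[q]=\{1,\dots,q\}$. A *diagram* $D$ is a directed acyclic graph on actions $A_1,\dots,A_N$, a set $V$ of other discrete variables, and a regime indicator $\sigma$. The node $\sigma$ has no parents, and its children are the actions. It distinguishes the observational regime from regimes in which the actions follow a strategy.

Each $v\in V$ has a *stage* $\tau(v)\in[N+1]$. Arrows may join nodes of the same stage, and otherwise respect the order

$$\text{stage }1,\ A_1,\ \text{stage }2,\ \dots,\ A_N,\ \text{stage }N+1 .$$

A set $R\subseteq V$, containing the outcome $Y$, is routinely recorded. Each member of a set $C\subseteq V\setminus R$ of *candidates* can be recorded at a rational cost $c(v)\ge0$. The other nodes of $V$ cannot be measured. The outcome has stage $N+1$, and all other nodes of $R\cup C$ have stage at most $N$.

A *design* is a set $S\subseteq C$, with cost $\sum_{v\in S}c(v)$. Let $L_i$ consist of the nodes of $R\cup S$ of stage $i$. The design is *stable* if simple stability holds graphically, that is, if $D$ has the d-separations

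$$L_i\perp\!\!\!\perp\sigma\mid(\mathbf A^{<i},\mathbf L^{<i}),\qquad i=1,\dots,N+1. \tag{1}$$

Given positivity, (1) identifies every strategy by G-recursion, and hence identifies an optimal one. We write $\operatorname{opt}(D)$ for the least cost of a stable design, and consider only diagrams that have one.

For unconditional strategies a weaker check suffices (Pearl & Robins, 1995). Form $D_i$ by deleting all arrows into $A_{i+1},\dots,A_N$ and all arrows out of $\sigma$ except $\sigma\to A_i$. The check is

$$[\,Y\perp\!\!\!\perp\sigma\mid \mathbf A^{\le i},\mathbf L^{\le i}\,]_{D_i},\qquad i=1,\dots,N. \tag{2}$$

## 3 STABLE DESIGNS

### 3.1 PROGNOSTIC CANDIDATES

Let $X$ be the set of nodes with a directed path to $R$ that lies within $V$. Paths of length zero count, so $R\subseteq X$.

**Assumption P.** Every candidate belongs to $X$.

This is a design version of Assumption 2 of Dawid & Didelez (2008). Suppose that $A_N$ is an ancestor of $Y$ and that the strategy reads the routine covariates. Then Assumption P says that each candidate is an ancestor of $Y$ under that strategy.

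### 3.2 A LABELLING CHECK

For $v\in X$, let $\alpha(v)$ be the least $j$ such that some directed path from $v$ to $A_j$ has all its intermediate nodes in $V\setminus X$. Put $\alpha(v)=N+1$ if there is no such $j$.

**Lemma 1.** Under Assumption P, a design $S$ is stable if and only if there is a map $\ell:X\to[N+1]$ such that

(i) $\ell(v)\ge\tau(v)$ for every $v\in X$;

(ii) for every $v\in X\setminus(R\cup S)$, we have $\ell(v)\le\alpha(v)$, and $\ell(w)=\ell(v)$ for each child $w\in X$ of $v$.

**Proof:** see appendix.

For example, an unrecorded parent of both $A_1$ and a routine covariate of stage 2 would need a label that is at most 1 and at least 2. The lemma also shows that enlarging a stable design keeps it stable.

### 3.3 INTERVAL LABELLING

An *interval labelling problem* with $q$ labels has finitely many *points* $p$, each with a non-empty interval $J_p=[a_p,b_p]\subseteq[q]$. It also has a list of non-empty sets of points, called *blocks*, each with a cost. A set $S$ of blocks is *feasible* if labels $\ell(p)\in J_p$ can be chosen so that $\ell$ is constant on every block outside $S$.

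A *chain* is a sequence $p_0,e_1,p_1,\dots,e_m,p_m$ in which block $e_t$ contains $p_{t-1}$ and $p_t$. It is a *conflict* if $J_{p_0}\cap J_{p_m}=\emptyset$. Pairwise intersecting intervals have a common element. So $S$ is feasible exactly when it contains a block of every conflict.

Lemma 1 gives such a problem with $q=N+1$:

- Each $v\in X$ is a point with interval $[\tau(v),N+1]$.
- Each $v\in X\setminus R$ gives an extra point $v^\circ$ with interval $[1,\alpha(v)]$, and a block consisting of $v$, $v^\circ$ and the children of $v$ in $X$.
- If $v$ is a candidate, this block costs $c(v)$. Otherwise we merge its points, intersect their intervals, and discard the block.

The merged intervals are non-empty because a stable design exists. The feasible sets are exactly the stable designs.

## 4 WHEN SIMPLE STABILITY IS NECESSARY

Conversely, every interval labelling problem comes from a diagram, which can be chosen so that no criterion improves on simple stability.

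**Theorem 1.** Given an interval labelling problem with $q$ labels, and $N\ge2q$, one can construct in polynomial time a diagram with $N$ decisions that satisfies Assumption P. It has one candidate for each block, at the same cost, and for every design $S$ the following hold.

(a) $S$ is stable if and only if the corresponding set of blocks is feasible.

(b) The check (2) for unconditional strategies succeeds.

(c) If $S$ is not stable, there are two models on the diagram, with binary variables and satisfying positivity, that give the same observational distribution to the actions and recorded variables. Every strategy falls short of the optimal value of $P(Y=0)$ by at least $1/4$ in one of them.

**Proof:** see appendix.

On these diagrams, $\operatorname{opt}(D)$ is therefore the least cost of identifying an optimal strategy by any method.

## 5 THE COST OF IDENTIFYING OPTIMAL STRATEGIES

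### 5.1 PACKING CONFOUNDING PATHS

Call $B\subseteq C$ an *obstruction* if the design $C\setminus B$ is not stable. This means that some path violating (1) is open when only the candidates in $B$ are omitted. Under Assumption P, every stable design meets every obstruction. Hence $\operatorname{opt}(D)$ is at least

$$\operatorname{pack}(D)=\max\Big\{\sum_B y_B:\ y_B\ge0,\ \sum_{B\ni v}y_B\le c(v)\text{ for all }v\in C\Big\},$$

where $B$ ranges over obstructions. For $N=1$ the two quantities are equal, by the max-flow min-cut theorem.

**Theorem 2.** Over diagrams with $N$ decisions that satisfy Assumption P and have $\operatorname{opt}(D)>0$,

$$\sup_D\frac{\operatorname{opt}(D)}{\operatorname{pack}(D)}=\Theta\big(2^{\log^*N}\big).$$

For large $N$, the lower bound is attained on diagrams of Theorem 1.

**Proof:** see appendix.

### 5.2 FINDING A CHEAP DESIGN

By Theorem 2, a guarantee proved by comparison with packings cannot be better than order $2^{\log^*N}$. A different relaxation does exponentially better and is close to the best possible.

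**Theorem 3.** Let $k=\log^*(N+1)$.

(a) For each fixed $N$ there is a randomised polynomial-time algorithm which, given a diagram with $N$ decisions satisfying Assumption P, returns a stable design of expected cost

$$O\big(k\log^2(k+1)\big)\cdot\operatorname{opt}(D).$$

The implied constant is absolute.

(b) Assume the unique games conjecture. For every $\varepsilon>0$ and every sufficiently large fixed $N$, it is NP-hard to approximate $\operatorname{opt}(D)$ within a factor $(1-\varepsilon)k$, even on the diagrams of Theorem 1.

**Proof:** see appendix.

The iterated logarithm enters as follows. A relaxed solution gives each point a distribution over labels. We must replace it by a single label lying between its smallest and largest values, in such a way that similar distributions usually receive the same label. This is close to the *interior point problem* of differential privacy, and the proofs make the connection precise.

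### 5.3 THE ROLE OF THE ASSUMPTION

Without Assumption P, recording a candidate can open a path. No approximation factor depending on $N$ alone is then possible, unless P = NP.

**Proposition 1.** Without Assumption P, it is NP-hard to approximate $\operatorname{opt}(D)$ within any constant factor, already for $N=2$.

**Proof:** see appendix.

## 6 RELATION TO OTHER APPROACHES

Minimum d-separators and minimum-cost adjustment sets can be computed by network flows (Acid & de Campos, 1996; van der Zander et al., 2019). Smucler & Rotnitzky (2022) treat a single decision that depends on covariates. For several decisions, Pearl & Robins (1995) construct admissible sequences of covariates, and Jung et al. (2024) give a complete criterion for sequential adjustment with an algorithm for minimal sets. Akbari et al. (2022) minimise the cost of interventions, and Väänänen et al. (2026) seek measurements that make an effect identifiable by refining mechanisms. We know of no earlier bounds of the kind in Theorems 2 and 3.

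Interval labelling is a multicut problem, and repeated bisection of the labels by minimum cuts gives the standard factor $\lceil\log_2(N+1)\rceil$. Factor 2 is known in two special cases. One is when every interval is a single label or the whole range (Garg et al., 2004). The other is when every block has two points (Kleinberg & Tardos, 2002). Chekuri & Madan (2017) use the latter result to approximate edge multicut when the demand graph has no large induced matching.

Our construction for Theorem 2 has two-point blocks, and its demand graph has no induced matching of size two. It therefore shows that the flow–cut gap for such demand graphs is unbounded, despite the factor 2 algorithm. A $\log^*$ threshold for approximation is also known for asymmetric $k$-centre (Chuzhoy et al., 2005).

Several ingredients come from differential privacy. The recursion on dyadic depth follows Beimel et al. (2013) and Kaplan et al. (2020). The random prefix constructions adapt those of Bun et al. (2015) and Cohen et al. (2023). The latter authors found the rates $\log^*$ and $2^{\log^*}$, up to lower-order factors, for private interior points and private quasi-concave optimisation. Bun et al. (2023) relate privacy to reproducible outputs. Our contribution here is the transfer to cut problems. In particular, Lemma 3 controls all nearby distributions at once, as blocks of unbounded size require. The parity models in Theorem 1 are of the kind used by Shpitser & Pearl (2006).

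## 7 DISCUSSION

With prognostic candidates, the reduction of Dawid & Didelez nearly extends from checking a design to choosing one. The loss grows extremely slowly with the number of decisions. It is nevertheless unbounded, and a sharper identification criterion would not remove it.

These are statements about orders of growth. The lower bounds need enormous $N$, and at realistic values bisection has a better guarantee than our constants provide. The two parts of Theorem 3 differ by a factor of order $(\log\log^*N)^2$, which we have not closed. Finally, the upper bounds compare with the cheapest *stable* design. On diagrams other than those of Theorem 1, another identification argument may permit a cheaper study.

## APPENDIX

The *hull* of a tuple or multiset of labels is the smallest interval containing it. The hull of a distribution is that of its support.

### PROOF OF LEMMA 1

Put $O=R\cup S$, so $O\subseteq X$. Let $\Gamma$ be the undirected graph on $X$ formed from the arrows whose tails are not in $O$. A labelling fails to exist exactly when some component of $\Gamma$ contains nodes $v\notin O$ and $w$ with $\alpha(v)<\tau(w)$. Indeed, if there is no such pair we can label each component by its largest stage.

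*Suppose there is such a pair*, and put $j=\alpha(v)$. For each $u\in X$ choose a directed path to $R$ within $V$, and let $d(u)$ be its first node in $O$. Then $\tau(d(u))\ge\tau(u)$. On a $\Gamma$-path from $v$ to $w$, let $u$ be the first node with $\tau(d(u))>j$, and put $i=\tau(d(u))$. Consider the walk

$$\sigma\to A_j\leftarrow\cdots\leftarrow v\ \cdots\ u\to\cdots\to d(u).$$

It uses the path defining $\alpha(v)$, then the $\Gamma$-path, then the path chosen for $u$.

No arrow of this walk has an action or a node of $O$ as its tail, so no non-collider is conditioned on in (1). Each collider is either $A_j$ or a node $u'$ preceding $u$ on the $\Gamma$-path. In the second case $u'$ is equal to, or an ancestor of, $d(u')\in\mathbf L^{<i}$. The walk is therefore open. An open walk implies an open path, so (1) fails at stage $i$.

*Conversely, suppose (1) fails at stage $i$.* Take an open path from $\sigma$ to some $z\in L_i$ that contains no other node of $L_i$. Every node on it is an ancestor of an endpoint or of the conditioning set, so none is later than stage $i$. Its intermediate actions and recorded nodes are thus conditioned on, and must be colliders. Also $z$ is not a tail on the path, since it is not an ancestor of $\sigma$ or of the conditioning set. Hence no tail on the path is an action or lies in $O$.

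Follow the path from $z$ until it first leaves $X$, by a step from $v\in X$ to $u\notin X$. Then $v$ and $z$ lie in one component of $\Gamma$. The step is an arrow $v\to u$, because actions are not tails and every parent of $v$ in $V$ belongs to $X$. In particular $v\notin O$.

From $v\to u$ the path follows arrows until it reaches a collider, so $u$ has a directed path, possibly of length zero, to the conditioning set. Since $u\notin X$, this directed path stays in $V\setminus X$ until it meets an action $A_j$, and necessarily $j<i$. Thus $\alpha(v)<i=\tau(z)$. ∎

### PROOF OF THEOREM 1

For each block $e$ take a candidate $C_e$ of stage 1. For each point $p$ take unmeasurable nodes $U_p,H_p$ of stage 1, and routine covariates $Z_p$ of stage $2a_p-1$ and $Z'_p$ of stage $2a_p$. Include the arrows

$$C_e\to U_p\quad(p\in e),\qquad A_{2b_p}\leftarrow U_p\to Z_p\leftarrow H_p\to Z'_p\to Y,\qquad A_{2a_p-1}\to Z'_p,$$

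and $A_N\to Y$. Each $Z_p$ also receives arrows from all earlier actions and from all $Z_{p'}$ of earlier stage. Each action receives arrows from all earlier actions and routine covariates. Assumption P holds because of the paths $C_e\to U_p\to Z_p$.

**(a)** In Lemma 1, the nodes $U_p,Z_p,H_p,Z'_p$ must share a label in $[2a_p,2b_p]$. An omitted candidate $C_e$ forces these labels to agree for all $p\in e$. There are no other restrictions on them. Two doubled intervals meet exactly when the original intervals do, which proves (a).

**(b)** In $D_i$, form the moral graph on the ancestors of $Y$, $\sigma$ and the conditioning set, and then delete the conditioning set. If $i$ is odd, $\sigma$ is isolated.

If $i$ is even, then for each $p$ either both $Z_p$ and $Z'_p$ are conditioned on, or neither is. In the second case $Z_p$ is not in the ancestral set. So no remaining edge leaves the set consisting of $\sigma$, the $U_p$, the $C_e$, and the $H_p$ with $2a_p\le i$. This set does not contain $Y$.

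**(c)** Take a shortest conflict $p_0,e_1,\dots,e_m,p_m$ avoiding $S$, oriented so that $b_{p_0}<a_{p_m}$. Its points are distinct, as are its blocks, and $a_{p_t}\le b_{p_0}$ for $t<m$. Put $j=2b_{p_0}$ and $j'=2a_{p_m}-1$, so that $j<j'$.

All sums below are modulo 2. Let $\xi_t=C_{e_t}$ for $t\in[m]$, and $H=H_{p_m}$, be independent fair bits. Set

$$U_{p_0}=\xi_1,\qquad Z_{p_t}=U_{p_t}=\xi_t+\xi_{t+1}\quad(0<t<m),\qquad U_{p_m}=\xi_m.$$

In the observational regime, set $A_j=U_{p_0}$. The quantity

$$T=A_j+\sum_{0<t<m}Z_{p_t}+U_{p_m}=A_j+\xi_1$$

is a function of the parents of $Z_{p_m}$. In model $\theta\in\{0,1\}$, let $Z_{p_m}$ equal $H+\theta$ if $T=1$, and a fresh fair bit if $T=0$. Let $Y=Z'_{p_m}=H+A_{j'}$. Every other variable, including every other action in the observational regime, is an independent fair bit.

Observationally $T=0$. In both models the actions and recorded covariates are then independent fair bits, and $Y$ copies $Z'_{p_m}$. The two distributions agree and positivity holds.

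In model $\theta$, the strategy that sets $A_{j'}=Z_{p_m}+\theta$ and all other actions to 0 has $P(Y=0)=3/4$. Now fix any strategy and draw $\theta$ uniformly. The history before $A_{j'}$ depends on $H$ only through $H+\theta$, and so is independent of $H$. The strategy's two values of $P(Y=0)$ therefore average $1/2$, and one of them is at most $1/2$. ∎

### PROOF OF THEOREM 2

The *Kolmogorov distance* between two distributions on $[q]$ is the largest difference between their distribution functions.

**Lemma 2.** There is a random map $g$ from distributions on $[q]$ to $[q]$, with $g(\mu)$ always in the hull of $\mu$, that has the following property. For every finite set $E$ of Kolmogorov diameter at most $\delta$,

$$P(g\text{ is not constant on }E)\le K(q)\,\delta,\qquad\text{where } K(q)=O(2^{\log^*q}).$$

**Proof:** Taking the quantile at a uniformly random level gives $K(q)\le q$. We show that, for $0<\eta\le1/4$, we may take

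$$K(2^d)\le\frac{2K(d+1)}{1-2\eta}+\frac{18}{\eta^2}. \tag{3}$$

For $h=0,\dots,d$, divide $[2^d]$ into $2^h$ equal intervals, said to have depth $h$. Let $m_h(\mu)$ be the largest mass of an interval of depth $h$. The mass of any interval varies by at most $2\delta$ on $E$, and so does $m_h$. We define $g$ in three independently randomised steps.

*Step 1.* Define a distribution $\nu$ on $\{0,\dots,d\}$ by letting $\nu(\{h,\dots,d\})$ be $(m_h-\eta)/(1-2\eta)$, truncated to $[0,1]$. Apply the map for $d+1$ labels to $\nu$, and call the result $h$. As $h$ is in the hull of $\nu$, we have $m_h>\eta$, and also $m_{h+1}<1-\eta$ if $h<d$. The probability that $h$ varies on $E$ is at most $2K(d+1)\delta/(1-2\eta)$.

*Step 2.* Draw $\theta$ uniformly from $[\eta/2,\eta]$. Let $I$ be the leftmost interval of depth $h$ with mass at least $\theta$.

Suppose $h$ is constant on $E$ and $\delta\le\eta/8$. An interval with mass at least $\eta/2$ somewhere on $E$ has mass at least $\eta/4$ throughout $E$. There are at most $4/\eta$ such intervals of depth $h$. For each, the comparison with $\theta$ varies on $E$ with probability at most $4\delta/\eta$. So $I$ varies with probability at most $16\delta/\eta^2$. This bound is trivial if $\delta>\eta/8$.

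*Step 3.* If $h=d$, output the single element of $I$. Otherwise consider the three cuts at the left end, middle and right end of $I$. Let $F_0\le F_1\le F_2$ be the masses to their left. Both increments are less than $1-\eta$, and $F_2-F_0\ge\eta/2$. Hence some $F_s$ lies in $[\eta/2,1-\eta/2]$.

Draw $\theta'$ uniformly from $(0,\eta/2)$. Take the first cut with $\min(F_s,1-F_s)\ge\theta'$, and output the label just to its left. This label lies in the hull of $\mu$. If $I$ is constant on $E$, the output varies with probability at most $6\delta/\eta$.

Adding the three probabilities proves (3).

Now let $r_0=3$ and $r_{i+1}=2^{r_i-1}$, and use $\eta_i=2^{-i/3}/4$ in (3). With $\kappa_i=K(r_i)/2^i$ we obtain

$$\kappa_{i+1}\le\frac{\kappa_i}{1-2\eta_i}+144\cdot2^{-i/3}.$$

As $\sum\eta_i<\infty$, the $\kappa_i$ are bounded. Since $r_{i+1}-2\ge2^{r_i-2}$, we have $r_i\ge q$ for $i=\log^*q$. Restricting the map for $[r_i]$ to $[q]$ completes the proof. ∎

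**Upper bound.** Pass to the labelling problem of section 3.3. By linear programming duality, there are block lengths $x_e\ge0$ with $\sum_ec(e)x_e=\operatorname{pack}(D)$ such that every conflict has length at least 1.

Let $F_p(j)$ be the length of a shortest chain from $p$ to $\{p':a_{p'}>j\}$, truncated at 1 and equal to 1 if no such chain exists. This is non-decreasing in $j$. It is 0 for $j<a_p$ and 1 for $j\ge b_p$. So it is the distribution function of some $\mu_p$ supported in $J_p$.

By the triangle inequality, $\{\mu_p:p\in e\}$ has Kolmogorov diameter at most $x_e$. Put $\ell(p)=g(\mu_p)$ and buy the blocks on which $\ell$ varies. The expected cost is at most $K(N+1)\operatorname{pack}(D)$.

**A sequence of label sets.** Both lower bounds use the following construction. Fix an integer $t\ge2$ and put

$$q_0=t,\qquad B_i=2^it,\qquad q_{i+1}=B_i^{\,q_i}.$$

Then $\sum_i1/B_i=2/t$. By induction $B_i\le q_i$, whence $4q_{i+1}^2\le2^{4q_i^2}$. It follows that

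$$\log^*(2q_i)\le i+O_t(1). \tag{4}$$

Identify $[q_{i+1}]$ with the strings of length $q_i$ over $[B_i]$, in lexicographic order. For a string $z$ and $h\in[q_i]$, the strings sharing the first $h$ digits of $z$ form an interval $[z_h^-,z_h^+]$. These intervals contain $z$ and shrink as $h$ grows.

**Lower bound.** Call a partial function $\ell$ on distributions *valid* if $\ell(\mu)$ lies in the hull of $\mu$ wherever it is defined. We construct a finitely supported random pair $(\mu,\mu')$ of distributions on $[q_i]$, always at Kolmogorov distance at most $2^{-i}$, such that every valid $\ell$ satisfies

$$P\big(\ell(\mu),\ell(\mu')\text{ are defined and equal}\big)\le\sum_{s<i}\frac2{B_s}. \tag{5}$$

For $i=0$, take the point masses at 1 and 2. Given the pair for $i$, draw an independent uniform string $z$ and apply to both members the map

$$\Phi_z\mu=\tfrac12\sum_h\mu(h)\big(\delta_{z_h^-}+\delta_{z_h^+}\big),$$

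where $\delta_y$ is the point mass at $y$.

For $y<z$, the mass of $\Phi_z\mu$ at or below $y$ is half the $\mu$-mass of an initial segment determined by $y$ and $z$. For $y\ge z$, the same is true of the mass above $y$. So $\Phi_z$ reduces Kolmogorov distances by at least half.

Let $\ell$ be valid on $[q_{i+1}]$. When $\ell(\Phi_z\mu)$ is defined, let $\lambda$ be the length of its common prefix with $z$. Validity gives $\lambda\ge\min\operatorname{supp}\mu$. Define $\ell_z(\mu)=\lambda$ if also $\lambda\le\max\operatorname{supp}\mu$, and leave $\ell_z(\mu)$ undefined otherwise. Then $\ell_z$ is valid on $[q_i]$.

Given $\mu$, the distribution $\Phi_z\mu$ depends only on the first $\max\operatorname{supp}\mu$ digits of $z$. Its label therefore matches the next digit, if there is one, with probability at most $1/B_i$. The same holds for $\mu'$. Outside these two events, the event in (5) for $\ell$ and the new pair implies that event for $\ell_z$ and the old pair. This proves (5) for $i+1$.

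Take $t=8$. Let the points be the distributions that occur, with their hulls as intervals. Let the blocks be the pairs, with their probabilities as costs. By (5), every feasible set costs at least $1/2$.

Distributions with disjoint hulls have Kolmogorov distance 1, so every conflict uses at least $2^i$ distinct blocks. The total cost is 1, so every packing has value at most $2^{-i}$. Apply Theorem 1 with the largest $i$ such that $2q_i\le N$. By (4), the ratio is at least $2^{i-1}=\Omega(2^{\log^*N})$. ∎

### PROOF OF THEOREM 3(a)

We use the following result of Cohen et al. (2023), with their privacy parameter set to 1 and with $e$ weakened to 3.

**Private interior points.** For $q\ge2$ and $0<\delta<1/2$ there are

$$n=O\big(\log^*q\cdot\log^2((\log^*q)/\delta)\big)$$

and a randomised map $M:[q]^n\to[q]$ with two properties. For every $x$, the output $M(x)$ lies in the hull of $x$ with probability at least $9/10$. And whenever $x,x'$ differ in one coordinate,

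$$P(M(x)\in G)\le3\,P(M(x')\in G)+\delta\qquad\text{for all }G\subseteq[q]. \tag{6}$$

Take $q=N+1$, and let $\delta$ be a sufficiently small rational constant divided by $k^2$. Then $n=O(k\log^2(k+1))$ and $n\delta\le1/10$. The two properties are rational linear inequalities in the probabilities defining $M$, so these probabilities can be taken rational. For fixed $N$ they form a fixed table.

For a distribution $\mu$ on $[q]$, draw $x$ from $\mu^n$ and define

$$P_l(\mu)=P\big(M(x)=l\text{ and }l\text{ lies in the hull of }x\big).$$

Let $d_{\rm TV}$ denote total variation distance, and put $r_0=1/(10n)$.

**Lemma 3.** For every $\mu$,

$$\sum_l\ \inf\{P_l(\nu):d_{\rm TV}(\mu,\nu)\le r_0\}\ \ge\ \tfrac12 .$$

**Proof:** All probabilities and expectations refer to $x\sim\mu^n$. Put

$$\pi_l=P(M(x)=l),\qquad \pi_{il}(y)=P(M(x)=l\mid x_i=y).$$

Averaging (6) gives $\sum_l(\pi_{il}(y)-3\pi_l)_+\le\delta$ for each $i$ and each $y$ in the support of $\mu$.

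Given $\nu$ within distance $r_0$ of $\mu$, let $f(y)=(1-\nu(y)/\mu(y))_+$ on that support. Then $0\le f\le1$ and $Ef(x_i)\le r_0$. Moreover

$$\prod_i\nu(x_i)\ \ge\ \Big(1-\sum_if(x_i)\Big)\prod_i\mu(x_i).$$

Consequently

$$\begin{aligned}P_l(\nu)&\ge P_l(\mu)-\sum_iE\big[f(x_i)\,\pi_{il}(x_i)\big]\\ &\ge P_l(\mu)-3nr_0\pi_l-\sum_iE\big(\pi_{il}(x_i)-3\pi_l\big)_+ .\end{aligned}$$

The last expression does not depend on $\nu$. Its sum over $l$ is at least $9/10-3/10-n\delta\ge1/2$. ∎

**The algorithm.** Pass to the labelling problem. Choose distributions $\mu_p$ on $J_p$ to minimise

$$\sum_ec(e)x_e,\qquad\text{where } x_e=1-\sum_l\min_{p\in e}\mu_p(l).$$

This is a linear programme. Its value is at most $\operatorname{opt}(D)$, as we see by taking point masses. Note that $d_{\rm TV}(\mu_p,\mu_{p'})\le x_e$ for $p,p'\in e$. For $r\ge0$ put

$$Q^r_l(p)=\min\{P_l(\mu_{p'}):p'\text{ a point with }d_{\rm TV}(\mu_p,\mu_{p'})\le r\}.$$

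Draw $r$ uniformly from $[0,r_0]$, and then round as in Kleinberg & Tardos (2002). That is, repeatedly draw $l\in[q]$ and $\theta\in(0,1)$ uniformly, and give label $l$ to every unlabelled point with $Q_l^r(p)>\theta$. Finally, buy the blocks on which the labels differ.

By Lemma 3, each round labels a given unlabelled point with probability at least $1/(2q)$. The label lies in $J_p$, because $Q^r_l(p)\le P_l(\mu_p)$ and $P_l(\mu_p)=0$ for $l\notin J_p$. So the design is stable.

Fix a block $e$ and a point $p\in e$, and write $x=x_e$. The function $F(r)=\sum_lQ_l^r(p)$ is non-increasing, with values in $[0,1]$. For $r\ge x$ and $p'\in e$, the triangle inequality gives

$$Q_l^{r+x}(p)\le Q_l^r(p')\le Q_l^{r-x}(p).$$

Given $r\in[x,r_0]$, the first round that labels any point of $e$ fails to label all of them with probability

$$\frac{\sum_l\big(\max_eQ^r_l-\min_eQ^r_l\big)}{\sum_l\max_eQ_l^r}\ \le\ 2\big(F(r-x)-F(r+x)\big).$$

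The integral of $F(r-x)-F(r+x)$ over $[x,r_0]$ is at most $2x$, and $P(r<x)\le x/r_0$. Hence $e$ is bought with probability at most $5x/r_0=50nx_e$. The expected cost is at most $50n\operatorname{opt}(D)$. ∎

### PROOF OF THEOREM 3(b)

Let $\Psi$ be a finite family of cost functions from powers of $[q]$ to $[0,1]$. The problem Min-CSP($\Psi$) is to minimise a non-negatively weighted sum of such functions, each applied to a tuple of variables. Its *basic relaxation* gives each variable a distribution, and each term a joint distribution with those marginals, and minimises the expected cost. We use the following theorem of Ene et al. (2013).

**Gaps imply hardness.** Suppose $\Psi$ contains the function $\mathbf 1\{l\ne l'\}$. Suppose some instance has optimum at least $s$ and relaxed value at most $s'$, where $s'>0$. Under the unique games conjecture, it is NP-hard to approximate Min-CSP($\Psi$) within any factor smaller than $s/s'$.

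Let $\Psi$ consist of the indicators of "not all equal", with 2 to $q$ arguments, and the functions $\mathbf 1\{l\notin J\}$ for intervals $J$. Each instance is an interval labelling problem. To see this, give each variable the interval $[q]$, and replace each term $\mathbf 1\{l\notin J\}$ by a two-point block joining its variable to a new point with interval $J$. By Theorem 1, it remains to construct an instance with a large gap.

Call a partial function $\ell$ on $m$-tuples *coherent* if it has two properties. Wherever $\ell(x)$ is defined, it lies in the hull of $x$. And $\ell(x)=\ell(x')$ whenever both are defined and $x,x'$ differ in one coordinate. Using the label sets above, we construct a random $x\in[q_{m-1}]^m$ such that every coherent $\ell$ satisfies

$$P(\ell(x)\text{ is defined})\le\frac1t+\sum_{i<m-1}\frac1{B_i}\le\frac3t. \tag{7}$$

For $m=1$, take $x$ uniform on $[t]$. A coherent function is defined at no more than one value.

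Given $x$ for $m$, draw an independent uniform string $z\in[q_m]$ and take

$$\phi_z(x)=(z^-_{x_1},\dots,z^-_{x_m},z).$$

Let $\ell$ be coherent on $(m+1)$-tuples. When $\ell(\phi_z(x))$ is defined, let $\lambda$ be the length of its common prefix with $z$. All entries of $\phi_z(x)$ share the first $\min x$ digits of $z$, so $\lambda\ge\min x$. Define $\ell_z(x)=\lambda$ if also $\lambda\le\max x$, and leave it undefined otherwise. Changing one coordinate of $x$ changes at most one coordinate of $\phi_z(x)$. Hence $\ell_z$ is coherent, and (7) applies to it.

It remains to bound the probability that $\ell(\phi_z(x))$ is defined and $\lambda>\max x$. Condition on $x$ and on the first $\max x$ digits of $z$. This fixes the first $m$ coordinates of $\phi_z(x)$. By coherence, all tuples with these coordinates that receive a label receive the same one. The next digit of $z$, if there is one, matches this label with probability $1/B_{m-1}$. This proves (7) for $m+1$.

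Now put $q=q_{m-1}$. Take as variables the multisets of $m+1$ labels. Give each variable a penalty of weight 1 for a label outside its hull. For each $m$-tuple $x$, include a "not all equal" term on

$$e_x=\big\{\{x_1,\dots,x_m,y\}:y\in[q]\big\},$$

weighted by the probability of $x$.

Consider an assignment that pays no penalty. Define $\ell(x)$ to be the common label of $e_x$, when there is one. Taking $y=x_1$ shows that it lies in the hull of $x$. If $x,x'$ differ in one coordinate, then $e_x$ and $e_{x'}$ share a variable. So $\ell$ is coherent, and by (7) the assignment costs at least $1-3/t$. An assignment that pays a penalty costs at least 1.

For the relaxation, give each multiset its empirical distribution. On $e_x$, choose $i$ uniformly from $[m+1]$. If $i\le m$, give every variable the label $x_i$. Otherwise give $\{x_1,\dots,x_m,y\}$ the label $y$. The marginals are correct, no penalty is paid, and the total cost is at most $1/(m+1)$.

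The gap is thus at least $(m+1)(1-3/t)$. Choose $t>6/\varepsilon$, and take the largest $m$ with $2q_{m-1}\le N$. By (4), $m\ge k-O_t(1)$, so the gap exceeds $(1-\varepsilon)k$ for large $N$. ∎

### PROOF OF PROPOSITION 1

We reduce from minimum hitting set, which is NP-hard to approximate within any constant factor (see Dinur & Steurer, 2014).

For each element $i$, take a candidate $E_i$ of cost 1 and a candidate $F_i$ of cost 0, with $Y\leftarrow E_i\to F_i\to A_2$. For each set $\{i_1,\dots,i_m\}$, add a new path

$$A_1\leftarrow G_0\to K_1\leftarrow G_1\to\cdots\to K_m\leftarrow G_m\to Z,$$

together with arrows $K_s\to F_{i_s}$. The $G_s$ are unmeasurable, the $K_s$ are candidates of cost 0, and $Z$ is a routine covariate of stage 2. All candidates and all $G_s$ have stage 1.

Suppose a stable design omits all of $E_{i_1},\dots,E_{i_m}$. It must then record each $F_{i_s}$, to block $\sigma\to A_2\leftarrow F_{i_s}\leftarrow E_{i_s}\to Y$. If it records every $K_s$, the path from $\sigma$ through $A_1$ to $Z$ is open. Otherwise follow that path to the first omitted $K_s$, and continue by $K_s\to F_{i_s}\leftarrow E_{i_s}\to Y$. This path is open. Either case contradicts stability, so the recorded $E_i$ form a hitting set.

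Conversely, given a hitting set, record $E_i$ for its members. For each other $i$, record $F_i$ and all its parents of the form $K_s$. Apply Lemma 1, treating all recorded nodes as routine and all other nodes as unmeasurable. The omitted $K_s$ and $F_i$ lie outside $X$, so each displayed path is broken.

Give label 3 to $Y$, to the omitted $E_i$, and to their children $F_i$. Give label 2 to the piece of each path containing its $Z$. Give label 1 to the rest of $X$. Conditions (i) and (ii) hold. So $\operatorname{opt}(D)$ equals the size of a smallest hitting set. ∎
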